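# A short proof of convergence for distributed order estimation of continuous-time stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the theorem of Zhu, Liu and Hu that their distributed algorithm recovers the order and the parameters of a continuous-time stochastic system almost surely. As in their work, the noises are Wiener processes, the order has a known upper bound, the weight matrix is doubly stochastic with an entrywise positive power, and the regressors satisfy a cooperative excitation condition. We observe that the diffusion step cannot increase the sum of the local likelihood ratios, so this sum is a supermartingale. One Gaussian integral then bounds the noise for all sensors, times and candidate orders. The rest of the proof is pathwise and computes the limit of the normalized information criterion. No earlier result on least squares is used.

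**Keywords** Stochastic differential equations · Sensor networks · Distributed order estimation · Cooperative excitation condition · Method of mixtures

## 1 Introduction

Sensors that observe systems with a common unknown parameter can pool information by communicating with their neighbors. When the order of the system is also unknown, each sensor has to compare candidate models on data that it has mostly received through repeated averaging. In feedback systems this must be done without independence or stationarity of the regressors.

For a single sensor, Lai and Wei in [1] proved consistency of least squares when the logarithm of the largest eigenvalue of the information matrix is negligible compared with the smallest one. Order selection under conditions of this type was studied by Chen and Guo in [2] and by Pötscher in [3]. For networks, Xie, Zhang and Guo in [4] established convergence of diffusion least squares, and Gan and Liu in [5] treated unknown orders in discrete time. In continuous time, Zhu and Liu in [6] analyzed diffusion least squares, and Zhu, Liu and Hu in [7] proved almost sure convergence of both the order and the parameter estimates.

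The main difficulty is that the weight of a past observation changes at every diffusion step, so the noise accumulated at a sensor is not a martingale. In [7] it is controlled by applying Itô's formula to a stochastic Lyapunov function, together with a matrix inequality from [4] and a martingale estimation theorem. A separate bound on the parameter error and a result from [5] are then quoted, and wrong limit points of the order estimate are excluded by contradiction. Lyapunov arguments also underlie the recent work [8] on growing dimensions.

In this paper, we prove Theorems 5 and 6 of [7] under the same hypotheses (see Remarks 1–3 for the conventions). The diffusion step replaces the local likelihood ratios by weighted geometric means, and therefore does not increase their sum. This scalar inequality takes the place of the Lyapunov analysis and yields a single noise bound that does not refer to the algorithm or to the candidate order. From it we read off the limit of the normalized criterion at every candidate. The estimates of models that are too small need no analysis at all.

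Several ingredients are borrowed. Integrating an exponential supermartingale over its parameter is the method of mixtures of Robbins and Siegmund [9], developed for self-normalized processes in [10]. Our Lemma 3 is a network version of the bound of Abbasi-Yadkori, Pál and Szepesvári [11]. Geometric averaging of likelihoods is standard in distributed learning, where Nedić, Olshevsky and Uribe in [12] used Jensen's inequality in a concentration analysis. Tsiligkaridis in [13] obtained time-uniform bounds from a martingale built on network-averaged log-odds, for finitely many hypotheses with bounded log-likelihood ratios. The separation of overfitting from underfitting is classical (cf. [2, 3]), and the identity (13) below is essentially [7, Lemma 4]. Our contribution is to apply the mixture to the sum over the sensors and to derive the whole convergence theorem from the resulting bound.

Section 2 describes the model and the algorithm, and Sect. 3 contains the proof. An example concerning the network assumption is given in Sect. 4, and Sect. 5 concludes the paper.

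## 2 Problem formulation

### 2.1 Some notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $I$ for the identity matrix. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$, with constants that may depend on the sample path.

The network has $N$ sensors and a doubly stochastic weight matrix $\mathcal A=(a_{ij})$, where $a_{ij}>0$ exactly when $j$ is a neighbor of $i$. The entries of $\mathcal A^m$ are denoted by $a_{ij}^{(m)}$. Communication takes place at given instants $0=t_0<t_1<\cdots$ with $t_n\to\infty$.

Let $Y_1,\dots,Y_N$ be continuous processes. We say that $X_1,\dots,X_N$ are *diffused with increments* $dY_i$ if

$$
dX_i=dY_i\ \text{ on }[t_n,t_{n+1}),\qquad X_i(t_{n+1})=\sum_j a_{ij}X_j(t_{n+1}-).\tag{1}
$$

By induction on $n$, for $t\in[t_n,t_{n+1})$,

$$
X_i(t)=\sum_j a_{ij}^{(n)}X_j(0)+\sum_{k=0}^{n-1}\sum_j a_{ij}^{(n-k)}\int_{t_k}^{t_{k+1}}dY_j+\int_{t_n}^t dY_i .\tag{2}
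$$

All processes are adapted to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. Apart from the product rule of stochastic calculus, we need two textbook facts.

**Lemma 1** ([14, Sect. 3.5]) *Let $w$ be a standard $\{\mathcal F_t\}$-Wiener process, and let $f$ be progressively measurable with $\int_0^t f^2dr<\infty$ a.s. for all $t$. Then for $s\le t$,*

$$
E\Big[\exp\Big\{\int_s^t f\,dw-\frac12\int_s^t f^2dr\Big\}\Bigm|\mathcal F_s\Big]\le 1 .
$$

**Lemma 2** (Ville's inequality, [14, Sect. 1.3]) *A nonnegative right-continuous supermartingale $Z$ satisfies $P(\sup_t Z(t)>c)\le E[Z(0)]/c$ for all $c>0$. In particular, $\sup_t Z(t)<\infty$ a.s.*

### 2.2 Problem formulation

Let $S$ be the integral operator, $Sf(t)=\int_0^t f(s)ds$. The input $u_i$ and the output $y_i$ of sensor $i$ satisfy

$$
y_i=\alpha_1Sy_i+\dots+\alpha_{\bar p}S^{\bar p}y_i+\beta_1Su_i+\dots+\beta_{\bar q}S^{\bar q}u_i+v_i .
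$$

Each $v_i$ is a standard $\{\mathcal F_t\}$-Wiener process, and no independence between sensors is assumed. The inputs are progressively measurable and a.s. locally square integrable. The coefficients and the order $(\bar p,\bar q)$ are unknown, with $\alpha_{\bar p}\ne0$ if $\bar p\ge1$ and $\beta_{\bar q}\neq0$ if $\bar q\ge1$. The order lies in a known set

$$
\mathcal I=\{(p,q):0\le p\le U_p,\ 0\le q\le U_q\}.
$$

We place all candidate models in $\mathbb R^d$, where $d=U_p+U_q\ge1$. Put

$$
\phi_i=[y_i,\dots,S^{U_p-1}y_i,\ u_i,\dots,S^{U_q-1}u_i]^T,\qquad
\theta=[\alpha_1,\dots,\alpha_{U_p},\ \beta_1,\dots,\beta_{U_q}]^T,
$$

where the coefficients beyond the true order are zero. Then

$$
dy_i=\theta^T\phi_i\,dt+dv_i .\tag{3}
$$

Let $V(p,q)\subset\mathbb R^d$ be the subspace spanned by the first $p$ coordinates of the first block and the first $q$ coordinates of the second. We identify it with $\mathbb R^{p+q}$, and denote by $\phi_i(t;p,q)$ the corresponding part of $\phi_i(t)$. The following two algorithms are those of [7].

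**Algorithm 1** (Diffusion least squares) Fix $(p,q)\in\mathcal I$ and write $\varphi_i=\phi_i(t;p,q)$. The estimates $\theta_i=\theta_i(t;p,q)\in V(p,q)$ and the positive definite matrices $P_i=P_i(t;p,q)$ start from arbitrary values.

*Step 1 (Adaptation).* On $[t_n,t_{n+1})$,

$$
d\theta_i=P_i\varphi_i\,(dy_i-\varphi_i^T\theta_i\,dt),\qquad dP_i=-P_i\varphi_i\varphi_i^TP_i\,dt .\tag{4}
$$

*Step 2 (Diffusion).* At $t=t_{n+1}$,

$$
P_i^{-1}(t)=\sum_ja_{ij}P_j^{-1}(t-),\qquad P_i^{-1}(t)\theta_i(t)=\sum_ja_{ij}P_j^{-1}(t-)\theta_j(t-).\tag{5}
$$

For $\vartheta\in\mathbb R^d$, let the losses $J_i(t,\vartheta)$ start from zero and be diffused with increments $(\vartheta^T\phi_i)^2dt-2\vartheta^T\phi_i\,dy_i$. Each loss is a quadratic polynomial in $\vartheta$, so it can be evaluated at a random point. Given a penalty $\xi(t)>0$, the local information criterion is

$$
F_i(t;p,q)=J_i\big(t,\theta_i(t;p,q)\big)+(p+q)\xi(t).\tag{6}
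$$

**Remark 1** In [7] the increments of the loss are written formally as $(dy_i/dt-\vartheta^T\phi_i)^2dt$. This differs from our expression by $(dy_i/dt)^2dt$, which is not finite for Wiener noise but is common to all candidates. Deleting it makes the criterion well defined and leaves the comparisons between candidates unchanged.

**Algorithm 2** (Distributed order estimation) Run Algorithm 1 for every $(p,q)\in\mathcal I$. For $t\in[t_n,t_{n+1})$, $n\ge1$, the order estimate $(p_i(t),q_i(t))$ is any minimizer of $F_i(t_n;\cdot,\cdot)$ over $\mathcal I$, and the parameter estimate is $\theta_i(t;p_i(t),q_i(t))$.

## 3 Convergence analysis of Algorithm 2

We begin with the assumptions on the network and the regressors.

**Assumption 1** For some integer $D\ge1$, all entries of $\mathcal A^D$ are positive.

**Remark 2** For a connected graph in which every sensor is its own neighbor, one can take $D$ to be the diameter ($D=1$ if $N=1$). The paper [7] assumes connectivity and, in its Remark 1, takes Assumption 1 to hold with this $D$. We state the positivity explicitly because connectivity alone is not enough (see Sect. 4).

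Let $W=V(\bar p,U_q)\cup V(U_p,\bar q)$. Define

$$
R(t)=e+\sum_{j}\int_0^t\|\phi_j\|^2ds,\qquad
\lambda(t)=\min_{x\in W,\ \|x\|=1}\ \sum_j\int_0^{t_{n-D+1}}(x^T\phi_j)^2ds,
$$

where in the second formula $t\in[t_n,t_{n+1})$ and $n\ge D$.

**Assumption 2** (Cooperative excitation condition) Almost surely, $\log R(t)=o(\xi(t))$ and $\xi(t)=o(\lambda(t))$.

**Remark 3** Since $\log R\ge1$, both $\xi$ and $\lambda$ tend to infinity. The number $\lambda(t)$ is the smaller of the two minimal eigenvalues in [7, Assumption 2], for the orders $(\bar p,U_q)$ and $(U_p,\bar q)$. There the initial matrices $P_j^{-1}(0)$ are included in the definitions and $\xi\to\infty$ is required. The initial matrices change $\log R$ and $\lambda$ by bounded amounts, so the two assumptions are equivalent. In particular, excitation of the full model $(U_p,U_q)$ is not assumed.

Let $G_i(t)$ and $h_i(t)$ start from zero and be diffused with increments $\phi_i\phi_i^Tdt$ and $\phi_i\,dv_i$, respectively. By (2), $G_i(t)\ge0$. Put

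$$
\|x\|_{i,t}^2=x^T\big(I+G_i(t)\big)x\ \ge\ \|x\|^2 .
$$

By (3), the increments of $J_i(t,\theta+x)-J_i(t,\theta)$ are $(x^T\phi_i)^2dt-2x^T\phi_i\,dv_i$. Hence

$$
J_i(t,\theta+x)-J_i(t,\theta)=\|x\|_{i,t}^2-\|x\|^2-2x^Th_i(t).\tag{7}
$$

Let $a>0$ be the smallest entry of $\mathcal A^D$. For $m\ge D$, each row of $\mathcal A^m$ is a convex combination of rows of $\mathcal A^D$, so $a_{ij}^{(m)}\ge a$. Keeping only the terms with $k\le n-D$ in (2), we obtain

$$
\|x\|_{i,t}^2\ge a\lambda(t)\|x\|^2,\qquad x\in W,\ t\ge t_D.\tag{8}
$$

The next lemma is the only probabilistic estimate in the proof. It requires neither Assumption 1 nor Assumption 2.

**Lemma 3** *There is a finite random variable $C$ such that, almost surely,*

$$
|x^Th_i(t)|\le C\sqrt{\log R(t)}\;\|x\|_{i,t}\qquad\text{for all } i,\ t\ge0,\ x\in\mathbb R^d.\tag{9}
$$

*Proof* For fixed $x\in\mathbb R^d$, let

$$
M_i(t,x)=\exp\Big\{x^Th_i(t)-\tfrac12x^TG_i(t)x\Big\}.
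$$

At a diffusion instant the exponents are averaged according to (1). Since the exponential function is convex and $\mathcal A$ is doubly stochastic,

$$
\sum_iM_i(t_{n+1},x)\le\sum_i\sum_ja_{ij}M_j(t_{n+1}-,x)=\sum_jM_j(t_{n+1}-,x).\tag{10}
$$

Therefore, for $t_n\le s<t\le t_{n+1}$,

$$
\sum_iM_i(t,x)\le\sum_iM_i(s,x)\exp\Big\{\int_s^tx^T\phi_i\,dv_i-\frac12\int_s^t(x^T\phi_i)^2dr\Big\},
$$

with equality if $t<t_{n+1}$. By Lemma 1 and the tower property, $\sum_iM_i(t,x)$ is a supermartingale with initial value $N$.

Now integrate in $x$ against the standard Gaussian measure $\mu$ on $\mathbb R^d$. Completing the square gives

$$
Z(t):=\int\sum_iM_i(t,x)\,\mu(dx)=\sum_i\frac{\exp\{\frac12h_i^T(I+G_i)^{-1}h_i\}}{\sqrt{\det(I+G_i)}} .\tag{11}
$$

By Tonelli's theorem $Z$ is a nonnegative supermartingale, and by (11) it is right-continuous. Lemma 2 shows that $Z^*=\sup_tZ(t)$ is finite a.s. Every term in (11) is at most $Z^*$, so

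$$
h_i^T(I+G_i)^{-1}h_i\le\log\det(I+G_i)+2\log Z^*.\tag{12}
$$

The weights in (2) are at most one, which gives $1+\operatorname{tr}G_i\le R$ and $\det(I+G_i)\le R^d$. Since $\log R\ge1$ and $Z^*\ge1$, the Cauchy–Schwarz inequality yields (9) with $C^2=d+2\log Z^*$. ∎

From now on we fix a sample path on which (9) holds. We first bound the estimation error of the models that contain the true one.

**Lemma 4** *If $p\ge\bar p$ and $q\ge\bar q$, then $\|\theta_i(t;p,q)-\theta\|_{i,t}^2=O(\log R(t))$ a.s. for every $i$.*

*Proof* Here $\theta\in V(p,q)$, so we can work in $V(p,q)$. Put $x_i=\theta_i-\theta$. By (3) and (4), between diffusion instants,

$$
dP_i^{-1}=\varphi_i\varphi_i^Tdt,\qquad
d(P_i^{-1}x_i)=\varphi_i\varphi_i^Tx_i\,dt+\varphi_i(dv_i-\varphi_i^Tx_i\,dt)=\varphi_i\,dv_i .\tag{13}
$$

By (5), both $P_i^{-1}$ and $P_i^{-1}x_i$ are diffused. Thus, by (2), they equal the restrictions of $G_i$ and $h_i$ to $V(p,q)$, plus convex combinations of the initial values $P_j^{-1}(0)$ and $P_j^{-1}(0)x_j(0)$, respectively.

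Choose $c\in(0,1]$ and $b$ such that $P_j^{-1}(0)\ge cI$ and $\|P_j^{-1}(0)x_j(0)\|\le b$ for all $j$. Then, by (9),

$$
c\|x_i\|_{i,t}^2\le x_i^TP_i^{-1}x_i\le x_i^Th_i+b\|x_i\|\le\big(C\sqrt{\log R}+b\big)\|x_i\|_{i,t},
$$

and the claim follows. ∎

We can now prove convergence of the order estimates.

**Theorem 5** *Under Assumptions 1 and 2, almost surely, for every $i$ and every $(p,q)\in\mathcal I$,*

$$
\lim_{t\to\infty}\frac{F_i(t;p,q)-J_i(t,\theta)}{\xi(t)}=
\begin{cases}p+q,& p\ge\bar p\text{ and }q\ge\bar q,\\[2pt] +\infty,&\text{otherwise.}\end{cases}\tag{14}
$$

*Consequently, almost surely, $(p_i(t),q_i(t))=(\bar p,\bar q)$ for every $i$ and all sufficiently large $t$.*

*Proof* Let $x=\theta_i(t;p,q)-\theta$. By (6) and (7), the quotient in (14) equals $p+q+\Delta/\xi$, where

$$
\Delta=\|x\|_{i,t}^2-\|x\|^2-2x^Th_i .
$$

Suppose that $p\ge\bar p$ and $q\ge\bar q$. By Lemma 4 and (9), each of the three terms of $\Delta$ is $O(\log R)$. Hence $\Delta/\xi\to0$.

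Suppose that $p<\bar p$. Then $x\in V(\bar p,U_q)$ and the $\bar p$th coordinate of $x$ is $-\alpha_{\bar p}$. Likewise, if $q<\bar q$, then $x\in V(U_p,\bar q)$ and one of its coordinates is $-\beta_{\bar q}$. In either case $x\in W$ and $\|x\|\ge\gamma$ for a constant $\gamma>0$. By (8), $\|x\|_{i,t}^2\ge a\gamma^2\lambda$, and by (8), (9) and Assumption 2,

$$
\frac{\Delta}{\|x\|_{i,t}^2}\ \ge\ 1-\frac1{a\lambda}-2C\sqrt{\frac{\log R}{a\gamma^2\lambda}}\ \longrightarrow\ 1 .
$$

So $\Delta\ge a\gamma^2\lambda/2$ for large $t$, and $\Delta/\xi\to+\infty$. This proves (14).

The right-hand side of (14) has the unique minimizer $(\bar p,\bar q)$ on the finite set $\mathcal I$, and $J_i(t,\theta)$ does not depend on $(p,q)$. Hence $(\bar p,\bar q)$ is the unique minimizer of $F_i(t_n;\cdot,\cdot)$ for all large $n$. ∎

Convergence of the parameter estimates follows at once.

**Theorem 6** *Under Assumptions 1 and 2, almost surely, for every $i$,*

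$$
\big\|\theta_i(t;p_i(t),q_i(t))-\theta\big\|^2=O\Big(\frac{\log R(t)}{\lambda(t)}\Big)\longrightarrow0,\qquad t\to\infty .
$$

*Proof* By Theorem 5, for large $t$ the error is $x=\theta_i(t;\bar p,\bar q)-\theta$, which lies in $W$. By (8) and Lemma 4, $a\lambda\|x\|^2\le\|x\|_{i,t}^2=O(\log R)$. ∎

## 4 An example

In this section, we show that Assumption 1 cannot be replaced by connectivity alone.

**Example 1** Take $N=2$, $t_k=k$, $\bar p=U_p=0$ and $\bar q=U_q=1$. For $t>0$, let $u_j(t)=1$ if $j+\lfloor t\rfloor$ is odd and $u_j(t)=0$ otherwise. Let

$$
\mathcal A=\begin{pmatrix}\varepsilon&1-\varepsilon\\1-\varepsilon&\varepsilon\end{pmatrix},\qquad0\le\varepsilon<1 .
$$

The graph is connected and has diameter one. With $D=1$ we have $R(t)=e+t$ and $\lambda(t)=\lfloor t\rfloor$, so Assumption 2 holds with $\xi(t)=\sqrt t$.

If $\varepsilon>0$, Assumption 1 holds and Theorems 5 and 6 apply. If $\varepsilon=0$, then $a_{ij}^{(n-k)}\ne0$ only when $j+k$ and $i+n$ have the same parity. When $i+n$ is even, all data held by sensor $i$ at time $t_n$ therefore come from intervals with zero input. By (2), $J_i(t_n,\cdot)\equiv0$, and the criterion selects $q=0$. Each sensor thus has the wrong order at every second diffusion instant.

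## 5 Concluding remarks

We have proved the almost sure convergence of the distributed order estimation algorithm of [7] from a single supermartingale bound. For the noise estimate, the network enters only through the convexity inequality (10). Assumption 1 is needed only in (8), to carry the excitation to every sensor. Neither step uses symmetry of the weights, so the proof also covers the balanced directed networks mentioned in [7].

The argument relies on the exponential inequality of Lemma 1. It therefore does not recover the discrete-time results of [5], which assume only conditional moments of order greater than two for the noise. The case of an unknown upper bound on the order is not treated here.
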